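# Can Looped Transformers Learn Multi-step Gradient Descent from a Random Initialization?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gatmiry et al. (2024) showed that gradient flow trains a linear looped Transformer to run gradient descent preconditioned by the inverse covariance, in a time that does not depend on the context length $n$. Their analysis treats the weight matrix as symmetric, which a randomly initialized matrix is not. We study how far their result extends, for $L$ loops and isotropic data in dimension $d$.

We find that training nearly conserves the commutator of the weight with its transpose. As a result, from every non-normal initialization and for all large $L$, the weight approaches $I-N$ for a nonzero nilpotent matrix $N$, instead of $I$. It stays there for time $\Omega(n^\kappa)$, where $\kappa=\max\{1,\,L/(2d),\,L/d-d\}$. For the standard Gaussian initialization in high dimension, five loops are enough for this to happen. Convergence in time independent of $n$ does hold for all initializations of norm at most $1/(25L)$, and this radius cannot be raised to $\pi/L$. We also prove gradient dominance for non-symmetric weights down to loss $n^{-\kappa}$, improving the known threshold $n^{-1/2}$, and show that the new threshold is nearly optimal.

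## 1 Introduction

A common explanation of in-context learning is that a Transformer runs an optimization algorithm during its forward pass. For linear regression, one layer of linear attention can express one step of gradient descent (von Oswald et al., 2023), and training a single layer finds this solution (Ahn et al., 2023; Zhang et al., 2024).

Gatmiry et al. (2024) gave the first training guarantee of this kind beyond one layer. They loop a single attention layer $L$ times. On isotropic data, they show that gradient flow drives the loss down and brings the weight matrix $A$ close to $I$. The time needed for a given accuracy is independent of $n$, once $n$ is large.

The trained weight is an arbitrary $d\times d$ matrix, but their argument works with $A^{1/2}$ and orthonormal eigenvectors. The difference matters. On an infinitely long context the loss is $\|(I-A)^L\|_F^2$. Its only symmetric zero is $I$, but it also vanishes at every $I-N$ with $N^L=0$. These other solutions remove the error by an exact cancellation that is tied to the training covariance. A finite context favors $I$ over them, but only weakly. *Which solution does training find, and how long does it take to reach $I$?*

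Our contributions are the following.

- We prove an approximate conservation law for looped training. It gives an explicit, sharp lower bound on the distance between the trained weight and $I$.
- We prove an $\Omega(n^\kappa)$ lower bound on the time needed to approach $I$. It applies to every non-normal initialization when $L$ is large, and with high probability to the standard Gaussian initialization when $L\ge5$ and $d$ is large. Longer contexts therefore make the intended algorithm slower to learn.
- We show that the largest ball around zero from which the time is always bounded in $n$ has radius $\Theta(1/L)$.
- We locate the loss level at which gradient dominance ends. It is $\Theta(1/n)$ for $L<2d$, and $n^{-L/d+O(d)}$ in general.

## 2 Related Work

**Training looped Transformers.** Our starting point is Theorems 3.3 and 3.4 of Gatmiry et al. (2024). Huang et al. (2025) improve their bound on the optimal loss through sharper Wishart estimates. Bordelon et al. (2025) solve the dynamics from zero initialization, where the weight stays a multiple of $I$ on isotropic data. Xiao and Li (2026) study diagonal weights, which also form an invariant set. Ott (2026) shows that for $L=d=2$ and $n\ge15$ the global minimizers have a skew-symmetric part. That is a different effect from ours, since the points where our trajectories stall are far from optimal. We know of no earlier lower bound on training time in this model that grows with $n$.

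**Conservation laws.** In untied linear networks, gradient flow conserves the imbalance between adjacent layers (Arora et al., 2018; Du et al., 2018). Wendin and Altafini (2025) write such a network as one block-shift matrix and interpret these laws as conservation of non-normality. Lemma 4.1 is the analogous computation for a tied matrix. The commutator is then not conserved, and our observation is that its total drift is controlled by the decrease of the norm, with a factor $1/L$.

**Slow phases of training.** Fast fitting followed by slow drift among near-solutions also appears in analyses of grokking (Lyu et al., 2024). Here the drift comes from the finite context rather than from weight decay. Our gradient inequality uses the curve selection method of Łojasiewicz (1984) and Kurdyka (1998). The additional work is to make it uniform in $n$.

## 3 Preliminaries

Throughout, $d,L\ge2$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We write $[X,Y]=XY-YX$, and call $A$ *normal* if $[A,A^\top]=0$.

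### 3.1 Linear regression with a looped Transformer

We use the setting of the convergence theorem of Gatmiry et al. (2024). The vectors $x_1,\dots,x_n,x_q,w^*$ are independent $\mathcal N(0,I_d)$. Let $X=[x_1,\dots,x_n]$, $y=X^\top w^*$ and $\Sigma=XX^\top/n$. The model starts from the prompt $Z$ below and applies the same update $L$ times:

$$Z=\begin{bmatrix}X&x_q\\ y^\top&0\end{bmatrix},\qquad Z\leftarrow Z-\tfrac1n PZM(Z^\top QZ).$$

Here $M=\mathrm{diag}(I_n,0)$, $P=\mathrm{diag}(0_{d\times d},1)$ and $Q=\mathrm{diag}(A,0)$. The prediction $\hat y_q$ is the negative of the bottom-right entry. Induction on the loops gives

$$w^{*\top}x_q-\hat y_q=w^{*\top}(I-\Sigma A)^Lx_q .$$

### 3.2 Loss function and gradient flow

The mean squared error and its limit as $n\to\infty$ are

$$\mathcal L_n(A)=\mathbb E\,\|(I-\Sigma A)^L\|_F^2,\qquad \mathcal L_\infty(A)=\|(I-A)^L\|_F^2 .$$

We work with these expressions directly. For $n\le\infty$, let $A_n(t)$ solve $\dot A=-\nabla\mathcal L_n(A)$ on $\mathbb R^{d\times d}$ with $A_n(0)=A_0$. The time needed to reach accuracy $\eta>0$ is

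$$\tau_n(\eta)=\inf\{t:\|A_n(t)-I\|_F\le\eta\}.$$

**Lemma 3.1 (Limit of the flow).** *For every $A_0$, the flow $A_\infty(t)$ converges to $I-N$, where $N=N(A_0)$ satisfies $N^L=0$ and depends continuously on $A_0$.*

Our bounds are stated in terms of

$$\psi(A)=\frac{L\,\|[A,A^\top]\|_*-2\,\|I-A\|_F^2}{2(L-1)},\qquad \kappa=\max\Big\{1,\ \frac L{2d},\ \frac Ld-d\Big\}.$$

| Result | Initialization | $\tau_n(\eta)$ for small $\eta$, as $n\to\infty$ |
|---|---|---|
| Theorems 3.2, 3.3 | Non-normal, $L$ large | $\Omega(n^\kappa)$ |
| Corollary 3.4 | Entries $\mathcal N(0,1/d)$, $L\ge5$, $d$ large | $\Omega(n^\kappa)$ with high probability |
| Theorem 3.5 | Normal, or of norm at most $1/(25L)$ | $O(1)$ |
| Theorem 3.5 | An open set of norm below $\pi/L$ | $\Omega(n^\kappa)$ |

### 3.3 Limits of convergence

Our first result holds for every context length.

**Theorem 3.2 (Distance from the identity).** *Let $R=\|I-A_0\|_F+1$. There is a constant $C_L$, depending only on $L$, such that for all $n\le\infty$ and $t\ge0$,*

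$$\|A_n(t)-I\|_F^2\ \ge\ \psi(A_0)-C_L(dR)^{2L+1}\,\frac tn .$$

*In particular $\|N\|_F^2\ge\psi(A_0)$. For $d=L+1$, equality is attained at every nonnegative value of $\psi$.*

If $A_0$ is not normal, then $\psi(A_0)>0$ as soon as $L>2\|I-A_0\|_F^2/\|[A_0,A_0^\top]\|_*$. The next theorem shows that the resulting delay becomes a higher power of $n$ as loops are added.

**Theorem 3.3 (Lower bound on the training time).** *Fix $d$, $L$ and $A_0$.*

1. *For every neighborhood $\mathcal U$ of $I-N$ there are $t_0,c>0$ such that, for all large $n$, we have $A_n(t)\in\mathcal U$ whenever $t_0\le t\le cn^\kappa$.*
2. *If $\eta<\|N\|_F$, then $\tau_n(\eta)=\Omega(n^\kappa)$. If $\eta>\|N\|_F$, then $\tau_n(\eta)=O(1)$.*
3. *For $L=2$ the lower bound is tight: $\tau_n(\eta)=O(n)$ for every $\eta>0$.*

**Remark.** Since $\operatorname{tr}N^2=0$, the symmetric part of $N$ has squared Frobenius norm $\|N\|_F^2/2$. So the weight stays away from $I$ even as a quadratic form. The parameter guarantee in Theorem 3.3 of Gatmiry et al. (2024) therefore cannot hold for arbitrary initializations.

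**Corollary 3.4 (Gaussian initialization).** *Let $A_0$ have independent $\mathcal N(0,\sigma^2/d)$ entries, with $\sigma>0$ fixed.*

1. *The probability that $N\ne0$ is always positive, and it tends to one as $L\to\infty$ with $d$ fixed.*
2. *If $L>\sqrt5\,(1+\sigma^{-2})$ is fixed, this probability also tends to one as $d\to\infty$.*
3. *If $\sigma=1$ and $L\ge5$, then with probability tending to one as $d\to\infty$, we have $\|N\|_F^2\ge d/20$ and $\tau_n(\sqrt d/5)\ge c_L\,n\,d^{-3L-1}$ for all $n$.*

We next identify initializations to which the $n$-independent guarantee does extend.

**Theorem 3.5 (The safe radius).**

1. *If $A_0$ is normal or $\|A_0\|\le1/(25L)$, then $N=0$ and $\|A_\infty(t)-I\|\le2\,(4L(L-1)t)^{-1/(2L-2)}$.*
2. *For all $d,L\ge2$, the ball $\|A_0\|<\pi/L$ contains a nonempty open set on which $N\neq0$.*

Theorem 3.3 rests on the following inequality.

**Theorem 3.6 (Where gradient dominance ends).** *Fix $d$, $L$ and $R>0$, and consider matrices with $\|I-A\|_F\le R$.*

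1. *There are $\theta<1$ and $c,K>0$ such that, for all large $n$,*
$$\mathcal L_n(A)\ge Kn^{-\kappa}\quad\Longrightarrow\quad\|\nabla\mathcal L_n(A)\|_F\ge c\,\mathcal L_n(A)^\theta .$$
2. *Let $\bar\kappa=\max\{1,\lfloor L/d\rfloor\}$. No such implication holds, for any $\theta<1$, with a threshold that is $o(n^{-\bar\kappa})$.*

**Remark.** The two exponents agree when $L<2d$. In general $\kappa\ge\bar\kappa/2$ and $\kappa\ge\bar\kappa-d$. Gatmiry et al. (2024) treat symmetric weights with a threshold of order $n^{-1/2}$. Their exponent $\theta=1-1/(2L)$ is explicit, while ours is not.

## 4 Proof Ideas

The argument has three steps.

- We show that the infinite-context flow cannot remove the non-normality of $A_0$, so $N\ne0$.
- We show that the finite-context loss has no plateau above height $n^{-\kappa}$. The flow therefore reaches that height while it is still close to $I-N$.
- A gradient flow with loss $n^{-\kappa}$ needs time of order $n^\kappa$ to move a constant distance.

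Write $B=I-A$ and $f(B)=\|B^L\|_F^2$. Note that $[B,B^\top]=[A,A^\top]$. The first step comes from two identities.

**Lemma 4.1 (Approximate conservation).** *Along $\dot B=-\nabla f(B)$, with $W=B^L$,*

$$\frac d{dt}\|B\|_F^2=-4L\|W\|_F^2,\qquad \frac d{dt}[B,B^\top]=-4\,[W,W^\top].$$

The first identity has a factor $L$ and the second does not, because the contributions of the inner loops cancel.

For the second step, put $\epsilon=n^{-1/2}$. Appendix A.3 shows that $\mathcal L_n(I-B)=\Phi(B,\epsilon)$ for a polynomial $\Phi$. We can then let $\epsilon$ vary continuously and follow a plateau as $\epsilon\to0$.

**Lemma 4.2 (Plateaus are low).** *Let $(B(r),\epsilon(r))$ be a real-analytic curve near $r=0$, with $\epsilon(0)=0$ and $\epsilon(r)>0$ for $r>0$. Suppose that, as $r\downarrow0$, we have $\|\nabla_B\Phi\|_F=O(\Phi)$ and $\Phi\asymp\epsilon^{2k}$ for some $k>0$. Then*

$$L\le(2d-1)k\qquad\text{and}\qquad L\le dk+d^2-1 .$$

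Plateaus of nearly this height do exist, by the next lemma.

**Lemma 4.3 (Loss near a nilpotent matrix).** *Suppose $N^m=0\ne N^{m-1}$ with $m\ge2$. Then $\mathcal L_n(I-N)=O(n^{-\lfloor L/m\rfloor})$, and $\mathcal L_n=\Omega(n^{-\lfloor L/m\rfloor})$ uniformly on a fixed neighborhood of $I-N$.*

### 4.1 Out of distribution generalization

The stalled model has small training loss, but it runs a worse algorithm. At $A=I$, the error contracts by a factor $1-\zeta$ per loop on any prompt whose empirical covariance satisfies

$$\zeta I\preceq\Sigma^{out}\preceq(2-\zeta)I. \tag{1}$$

This is the range covered by Theorem 4.5 of Gatmiry et al. (2024).

**Theorem 4.4.** *Let $N\ne0$ be nilpotent. There are a neighborhood $\mathcal U$ of $I-N$, constants $c,\zeta>0$ and a matrix $\Sigma^{out}$ satisfying (1) such that, for every $A\in\mathcal U$:*

1. *$\mathcal L_n(A)\ge cn^{-L/2}$ for all large $n$, whereas $\mathcal L_n(I)=O(n^{-L})$.*
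2. *On prompts with empirical covariance $\Sigma^{out}$, the mean squared error grows exponentially with the number of loops used at test time.*

By Theorem 3.3, both defects persist for training time $\Omega(n^\kappa)$.

## 5 Conclusion

Weight sharing alone does not lead a looped Transformer quickly to the inverse-covariance preconditioner. An initialization does so in time independent of $n$, for every $L$ and every accuracy, exactly when it is normal. For a given $L$, the safe ball around zero has radius $\Theta(1/L)$.

Several gaps remain. We have a matching upper bound on $\tau_n$ only for $L=2$. Starting at $I-N$ with $N^2=0\neq N$ costs time $\Omega(n^{\lfloor L/2\rfloor})$ in every dimension, by Lemma 4.3 and inequality (6) below, and we do not know whether random initializations are this slow. For Gaussian initializations in high dimension, we have not determined the typical behavior when $1/L\ll\sigma\ll1/\sqrt L$.

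## A Conservation, Gradient Dominance and Training Time

We use three standard facts (Łojasiewicz, 1984; Bochnak et al., 1998).

- **(F1)** Near each zero of a polynomial $f\ge0$, we have $\|\nabla f\|\ge cf^\theta$ for some $c>0$ and $\theta<1$.
- **(F2)** If $z$ lies in the closure of a semialgebraic set $S$, there is a real-analytic curve $\gamma$ with $\gamma(0)=z$ and $\gamma(r)\in S$ for small $r>0$.
- **(F3)** A semialgebraic function that tends to infinity as $\epsilon\downarrow0$ eventually exceeds $\epsilon^{-\alpha}$ for some $\alpha>0$.

### A.1 The conservation law

**Proof of Lemma 4.1.** We have $\nabla f(B)=2\Gamma(B)$, where

$$\Gamma(B)=\sum_{j=0}^{L-1}(B^\top)^jB^L(B^\top)^{L-1-j}.$$

Each summand has inner product $\|W\|_F^2$ with $B$, which gives the first identity. The sum defining $[\Gamma,B^\top]$ telescopes to $[W,W^\top]$. Since $\frac d{dt}[B,B^\top]$ is $[\dot B,B^\top]$ plus its transpose, the second identity follows. ∎

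**Proof of Lemma 3.1.** By Lemma 4.1, the flow preserves each ball $\|B\|_F\le R$. Since $\langle\nabla f,B\rangle=2Lf$, every critical point of $f$ is a zero. So (F1) and compactness give

$$\|\nabla f\|_F\ge cf^{\theta}\quad\text{on the whole ball.}\tag{2}$$

Hence $-\frac d{dt}f^{1-\theta}\ge c(1-\theta)\|\dot B\|_F$, and the trajectory after time $t$ has length at most $f(B(t))^{1-\theta}/(c(1-\theta))$. Also, $f$ decreases along the flow and $4L\int_0^\infty f\,dt\le R^2$, so $f(B(t))\le R^2/(4Lt)$. Thus $B(t)$ converges to a zero of $f$, uniformly over initial points in the ball. A uniform limit of continuous maps is continuous. ∎

**Proof of Theorem 3.2.** Write $\Sigma=I+\epsilon G$, so that $I-\Sigma A=B-\epsilon G(I-B)$. The gradient of the loss in $B$ is the expectation of

$$2(I+\epsilon G)\,\Gamma\big(B-\epsilon G(I-B)\big).$$

Expand this in $\epsilon G$, for $\|B\|_F\le R$. The constant term is $\nabla f(B)$, and the linear term has mean zero. The term of degree $j\in[2,2L]$ has norm $O_L(R^{2L-1}\epsilon^j\|G\|_F^j)$. Each entry of $G$ has moments bounded uniformly in $n$, so $\mathbb E\|G\|_F^j=O_L(d^j)$. Therefore

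$$\dot B=-\nabla f(B)+\xi,\qquad\|\xi\|_F\le K_0/n,\qquad K_0=O_L(d^{2L}R^{2L-1}).$$

The norm $\|B\|_F$ grows at rate at most $K_0/n$, so it stays at most $R$ for $t\le n/K_0$.

We now use Lemma 4.1 and the inequality $\|[X,Y]\|_*\le2\|X\|_F\|Y\|_F$. For almost every such $t$,

$$\frac d{dt}\|[B,B^\top]\|_*\ge-8\|W\|_F^2-\frac{4RK_0}n,\qquad\frac d{dt}\|B\|_F^2\le-4L\|W\|_F^2+\frac{2RK_0}n .$$

In the derivative of $\psi$ the terms containing $W$ cancel, leaving $\frac d{dt}\psi\ge-6RK_0/n$. The same commutator inequality gives $\psi(A)\le\|B\|_F^2$. Since $R\ge1$,

$$\|B(t)\|_F^2\ge\psi(A_0)-6R^2K_0\,t/n .$$

For $t>n/K_0$ the right side is negative, so the bound holds for all $t$.

For equality, let $d=L+1$ and let $B(0)$ have superdiagonal $(a,1,\dots,1)$ with $a\ge1$, and zeros elsewhere. Then $\|[B,B^\top]\|_*=2a^2$, so $\psi(A_0)=a^2-1$. The infinite-context flow preserves superdiagonal matrices. On them $f=\prod_ib_i^2$, so the differences $b_i^2-b_j^2$ are constant. Hence $\|N\|_F^2=a^2-1$. ∎

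### A.2 Small and Gaussian initializations

**Proof of Theorem 3.5, part 1.** If $B(0)$ is normal, the flow keeps its unitary eigenbasis. Each eigenvalue obeys $\dot\lambda=-2L|\lambda|^{2L-2}\lambda$. Thus $|\lambda|^{-(2L-2)}$ grows at rate $4L(L-1)$, which gives the bound.

Now let $a=\|A_0\|\le1/(25L)$. Define

$$r(t)=(1+4L(L-1)t)^{-1/(2L-2)},\qquad s=-\log r,\qquad U=B/r,\qquad Y=U^\top U-I .$$

With primes denoting $d/ds$,

$$U'=-\frac1L\sum_{j=0}^{L-1}\Big((U^\top)^jU^L(U^\top)^{L-1-j}-U\Big).$$

Each word $(U^\top)^jU^L(U^\top)^{L-1-j}$ reduces to $U$ after $L-1$ deletions of an adjacent pair $U^\top U$ or $UU^\top$. Since $UU^\top-I=UYU^{-1}$, each deletion contributes a term $V_1YV_2$. Here $V_1,V_2$ are words in $U$, $U^{-1}$ and their transposes, of total length at most $2L-1$.

So $-LU'$ is a sum of $L(L-1)$ such terms. Likewise $-LY'$ is a sum of $2L(L-1)$ such terms, with total length at most $2L$.

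As long as $\|U-I\|\le1/(6L)$, every letter is within $1/(5L)$ of $I$. Each term is then within $(e^{2/5}-1)\|Y\|\le\|Y\|/2$ of $Y$. This gives

$$\|Y'+2(L-1)Y\|\le(L-1)\|Y\|,\qquad\|U'\|\le\tfrac32(L-1)\|Y\| .$$

By Grönwall's inequality, $\|Y(s)\|\le e^{-(L-1)s}\|Y(0)\|$. Integrating the bound on $U'$,

$$\|U(s)-I\|\le a+\tfrac32(2a+a^2)\le4.03\,a<\frac1{6L}.$$

The assumption on $U$ therefore holds for all time, and $\|B(t)\|\le2r(t)$. ∎

**Proof of Theorem 3.5, part 2.** By continuity of $N$, one example suffices. The flow decouples on block-diagonal matrices, so we can take $d=2$ and pad $A_0$ with zeros.

Let $O$ be the rotation by $\pi/L$, and let $B(0)=SOS^{-1}$ with $S=\mathrm{diag}(1+\gamma,1)$. Since $\|I-O\|=2\sin(\pi/2L)$, we have $\|A_0\|<\pi/L$ for small $\gamma>0$. The matrix $B(0)$ is not normal. Along the flow, set

$$x=\tfrac12\|B\|_F^2,\qquad F=\tfrac12\|W\|_F^2,\qquad\beta=F/x^L,\qquad z=\det B/x .$$

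Initially $W=-I$ and $x>1$, so $\beta(0)<1$. Cauchy–Schwarz gives $\|\nabla f\|_F\ge2Lf/\|B\|_F$. With Lemma 4.1, this shows that $\beta$ is non-increasing. Since $|\det W|\le F$, we also have $|z|^L\le\beta\le\beta(0)$.

By Cayley–Hamilton, $W=\alpha I+qB$ for scalars $\alpha,q$, so $[W,W^\top]=q^2[B,B^\top]$. For a real $2\times2$ matrix $V$, the quantity $\frac12\|V\|_F^2-\det V$ is the squared Frobenius norm of its traceless symmetric part. Hence $F-(\det B)^L=q^2(x-\det B)$, that is,

$$\frac{q^2x}F=\frac{1-z^L/\beta}{1-z}.$$

If $z^L\ge0$, this is at most $\sum_{j=0}^{L-1}z^j\le\sum_{j=0}^{L-1}\beta(0)^{j/L}<L$. Otherwise $z<0$ and $L\ge3$, and it is at most $2$. So $q^2x/F\le\mu L$ for a constant $\mu<1$. Lemma 4.1 now gives

$$\frac d{dt}\log\|[B,B^\top]\|_*=-4q^2\ge\mu\,\frac d{dt}\log x .$$

Thus $cx^\mu\le\|[B,B^\top]\|_*\le4x$ for some $c>0$, and $x$ stays bounded away from zero. ∎

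**Proof of Corollary 3.4.** The probability is positive by Theorem 3.5. A Gaussian matrix is almost surely non-normal, so Theorem 3.2 completes part 1.

Write $A_0=\sigma H$, $a=HH^\top$ and $b=H^\top H$. As $d\to\infty$, the normalized trace of a word in $H,H^\top$ converges in probability to the number of non-crossing pairings that match each $H$ with an $H^\top$. This is the standard convergence to a circular element (see Mingo and Speicher, 2017). For $a^2,ab,a^4,a^3b,a^2b^2,abab$ the limits are $2,1,14,5,4,3$, and they are unchanged when $a$ and $b$ are exchanged. Hence

$$\tfrac1d\operatorname{tr}(a-b)^2\to2,\qquad\tfrac1d\operatorname{tr}(a-b)^4\to28-40+16+6=10 .$$

Hölder's inequality gives $\frac1d\|a-b\|_*\ge2^{3/2}/\sqrt{10}-o(1)=2/\sqrt5-o(1)$. Also $\frac1d\|I-A_0\|_F^2\to1+\sigma^2$. So, with probability tending to one,

$$\frac{\psi(A_0)}d\ge\frac{L\sigma^2/\sqrt5-1-\sigma^2}{L-1}-o(1).$$

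This proves part 2. For $\sigma=1$ and $L\ge5$, the fraction exceeds $0.059$, and $R\le2\sqrt d$ with probability tending to one. Part 3 follows from Theorem 3.2. ∎

### A.3 A formula for the loss on long contexts

Let $\mathcal P$ be the finite-dimensional space of matrix-valued polynomials of degree at most $L$ in a symmetric matrix $G$. Define

$$p_{B,\epsilon}(G)=\big(B-\epsilon G(I-B)\big)^L=\sum_{j=0}^L\epsilon^j\,T_j(B)(G),$$

where $T_j(B)\in\mathcal P$ is homogeneous of degree $j$ in $G$.

The random matrix $G=n^{-1/2}\sum_i(x_ix_i^\top-I)$ is centered. Its cumulants of order $r\ge2$ are constants times $\epsilon^{r-2}$. So the bilinear form

$$\langle p,q\rangle_\epsilon=\mathbb E\,\langle p(G),q(G)\rangle$$

on $\mathcal P$ has coefficients that are polynomials in $\epsilon$. We use these polynomials to define the form for all real $\epsilon$. At $\epsilon=0$ it is the $L^2$ inner product of a nondegenerate Gaussian on symmetric matrices, and we write $|p|$ for the associated norm.

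Set $\Phi(B,\epsilon)=\langle p_{B,\epsilon},p_{B,\epsilon}\rangle_\epsilon$. This is a polynomial, and $\Phi(B,n^{-1/2})=\mathcal L_n(I-B)$. All norms on $\mathcal P$ are equivalent, so for small $\epsilon$ and uniformly in $B$,

$$\Phi(B,\epsilon)\asymp|p_{B,\epsilon}|^2\asymp\sum_j\epsilon^{2j}|T_j(B)|^2.\tag{3}$$

Since $G$ is centered, there is also a polynomial $g$ with

$$\Phi(B,\epsilon)=f(B)+\epsilon^2g(B)+O(\epsilon^3)\tag{4}$$

on bounded sets. This expansion can be differentiated in $B$.

**Proof of Lemma 4.2.** We compare $k$ with the degree of a limiting polynomial in two ways.

*Step 1: the limiting polynomial.* Let $\epsilon(r)$ vanish to order $a$ at $r=0$. Then $\Phi$ vanishes to order $2ka$ along the curve, so $r\frac d{dr}\log\Phi\to2ka$. By the chain rule,

$$r\frac d{dr}\log\Phi=\frac{r\langle\nabla_B\Phi,B'(r)\rangle}\Phi+\frac{r\epsilon'(r)}\epsilon\cdot\frac{\epsilon\,\partial_\epsilon\Phi}\Phi .$$

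The first term is $O(r)$ by assumption, and $r\epsilon'/\epsilon\to a$. Hence $\epsilon\,\partial_\epsilon\Phi/\Phi\to2k$.

By (3), $\epsilon^{-k}p_{B,\epsilon}$ converges to some nonzero $p\in\mathcal P$ along a sequence $r\downarrow0$. Let $\mathcal E$ be the Euler operator, which multiplies each homogeneous part by its degree. Then

$$\epsilon\,\partial_\epsilon\Phi=2\langle p_{B,\epsilon},\mathcal Ep_{B,\epsilon}\rangle_\epsilon+O(\epsilon\Phi),$$

where the error comes from differentiating the coefficients of the form. In the limit,

$$k\,|p|^2=\langle p,\mathcal Ep\rangle_0.\tag{5}$$

Let $j=\deg p$. Since $k>0$, we have $j\ge1$.

*Step 2: an upper bound on $k/j$.* Choose linear coordinates in which $G$ is a standard Gaussian vector in dimension $D=d(d+1)/2\le d^2$. Integration by parts gives

$$\langle p,\mathcal Ep\rangle_0=|\nabla p|^2+\langle p,\Delta p\rangle_0 .$$

The Hermite expansion gives $|\nabla p|^2\le j|p|^2$. Applying this bound twice gives $|\Delta p|\le\sqrt D\,|\nabla^2p|\le dj\,|p|$. So (5) implies $k\le(d+1)j$.

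*Step 3: a lower bound on $k$.* Put $\delta=\epsilon^{k/L}$. By (3), $\|B^L\|_F=|T_0(B)|=O(\delta^L)$, so every eigenvalue of $B$ is $O(\delta)$. The $i$-th elementary symmetric function of the eigenvalues is then $O(\delta^i)$. We claim that

$$\|B^h\|=O(\delta^{h-d+1})\qquad(0\le h\le L).$$

For $h<d$ this holds because $B$ is bounded. For larger $h$ it follows by induction from Cayley–Hamilton.

Each word in $T_j(B)$ has $j$ factors $G(I-B)$, which separate $j+1$ powers of $B$ whose exponents sum to $L-j$. Therefore

$$|T_j(B)|=O\big(\delta^{L-j-(j+1)(d-1)}\big)=O\big(\delta^{L-jd-d+1}\big).$$

The degree-$j$ part of $p$ is nonzero, so $\epsilon^j|T_j(B)|\ge c\,\delta^L$ along our sequence. Hence $\epsilon^j\ge c'\delta^{jd+d-1}$. Comparing powers of $\epsilon$ gives

$$L\le dk+(d-1)\,\frac kj .$$

The two claims follow from $j\ge1$ and from $k/j\le d+1$, respectively. ∎

**Proof of Lemma 4.3.** By (3) and continuity of $T_j$, it suffices to show that the least $j$ with $T_j(N)\ne0$ is $\lfloor L/m\rfloor$.

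In a nonzero word of $T_j(N)$, each of the $j+1$ powers of $N$ has exponent at most $m-1$. So $L-j\le(j+1)(m-1)$, which means $j\ge\lfloor L/m\rfloor$.

Conversely, take $G=N^{m-1}+(N^{m-1})^\top$. Then

$$\operatorname{tr}\big(N-\epsilon G(I-N)\big)^m=-m\epsilon\,\|N^{m-1}\|_F^2+O(\epsilon^2).$$

So $N-\epsilon G(I-N)$ has spectral radius at least $c\,\epsilon^{1/m}$, and $\|p_{N,\epsilon}(G)\|\ge c^L\epsilon^{L/m}$. Hence $T_j(N)\ne0$ for some $j\le L/m$. ∎

### A.4 Gradient dominance

**Proof of Theorem 3.6, part 1.** By (4), both $\Phi-f$ and its gradient in $B$ are $O(\epsilon^2)$ on the ball. Choose $K\ge1$ so that $\Phi\ge K\epsilon^2$ implies $f\ge\Phi/2$. In that region, (2) gives

$$\|\nabla_B\Phi\|_F\ge c(\Phi/2)^\theta-O(\epsilon^2)\ge c'\Phi^\theta$$

for small $\epsilon$, because $\theta<1$. This settles the case $\kappa=1$.

For $\kappa>1$, it remains to treat the semialgebraic set

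$$\Omega=\{(B,\epsilon):\ \|B\|_F\le R,\ \ 0<\epsilon<1,\ \ \epsilon^{2\kappa}\le\Phi\le K\epsilon^2\}.$$

Let $\omega(\epsilon)$ be the infimum of $\|\nabla_B\Phi\|_F/\Phi$ over the slice of $\Omega$ at $\epsilon$, capped at $1/\epsilon$. This function is semialgebraic.

Suppose that $\omega$ does not tend to infinity as $\epsilon\downarrow0$. Then for some $K'$, the closure of $\Omega\cap\{\|\nabla_B\Phi\|_F\le K'\Phi\}$ meets $\{\epsilon=0\}$. By (F2) we obtain a curve as in Lemma 4.2, with $1\le k\le\kappa$. That lemma gives $k>L/(2d)$ and $k>L/d-d$. So $k>\kappa$, a contradiction.

Thus (F3) applies. On $\Omega$, for small $\epsilon$,

$$\|\nabla_B\Phi\|_F/\Phi\ \ge\ \epsilon^{-\alpha}\ \ge\ \Phi^{-\alpha/(2\kappa)}.$$

Since $\Phi$ is bounded, the larger of $\theta$ and $1-\alpha/(2\kappa)$ works in both regions. ∎

**Proof of Theorem 3.6, part 2.** Take a nilpotent $N$ of index $m=\min\{d,L\}$ with $\|N\|_F<R$. Then $\lfloor L/m\rfloor=\bar\kappa$. By Lemma 4.3, $\Phi(N,\epsilon)\le c_2n^{-\bar\kappa}$, and $\Phi\ge c_1n^{-\bar\kappa}$ on a closed ball of fixed small radius $r_0$ around $N$. Minimize

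$$\Phi(B,\epsilon)+2c_2n^{-\bar\kappa}\,\|B-N\|_F^2/r_0^2$$

over this ball. The minimizer is interior, because every boundary value exceeds the value at $N$. At the minimizer, $\Phi\ge c_1n^{-\bar\kappa}$ and $\|\nabla_B\Phi\|_F\le4c_2n^{-\bar\kappa}/r_0$. So $\|\nabla_B\Phi\|_F/\Phi^\theta\to0$ for every $\theta<1$. ∎

### A.5 Training time and generalization

**Proof of Theorem 3.3.** Write $B_n=I-A_n$. Take $\theta,c,K$ from Theorem 3.6 with $R=\|I-A_0\|_F+1$, and fix $\gamma\in(0,1/3)$.

*Part 1.* By Lemma 3.1 we can choose $t_0$ with

$$\|B_\infty(t_0)-N\|_F<\gamma,\qquad f(B_\infty(t_0))^{1-\theta}<c(1-\theta)\gamma .$$

By (4), $B_n\to B_\infty$ uniformly on $[0,t_0]$. So for large $n$, both inequalities hold for $B_n(t_0)$ and its loss $\mathcal L_n$.

Let $t_1\ge t_0$ be the first time at which $\mathcal L_n\le Kn^{-\kappa}$. On $[t_0,t_1)$, as long as $\|B_n\|_F\le R$, Theorem 3.6 gives

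$$-\frac d{dt}\mathcal L_n^{1-\theta}\ge c(1-\theta)\|\dot B_n\|_F .$$

This part of the trajectory therefore has length less than $\gamma$. In particular it cannot leave the ball, because $\|N\|_F\le R-1$. For $t\ge t_1$, Cauchy–Schwarz gives

$$\|B_n(t)-B_n(t_1)\|_F^2\le(t-t_1)\int_{t_1}^t\|\nabla\mathcal L_n\|_F^2\,ds\le(t-t_1)\,\mathcal L_n(A_n(t_1)).\tag{6}$$

Hence $\|B_n(t)-N\|_F<3\gamma$ for $t_0\le t\le\gamma^2n^\kappa/K$.

*Part 2.* By Lemma 4.1, $\|B_\infty(t)\|_F$ decreases to $\|N\|_F$. If $\eta<\|N\|_F$, choose $3\gamma<\|N\|_F-\eta$. Uniform convergence gives $\|B_n\|_F>\eta$ on $[0,t_0]$, and part 1 extends this up to time $\gamma^2n^\kappa/K$. If $\eta>\|N\|_F$, then $\|B_\infty(t)\|_F<\eta$ at some fixed time $t$, and the same holds for $B_n(t)$ when $n$ is large.

*Part 3.* Let $L=2$, and let $V\ne0$ satisfy $V^2=0$. Then

$$g(sV)=|T_1(sV)|^2=\big|\,s(VG+GV)-s^2VGV\,\big|^2 .$$

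The limiting Gaussian satisfies $\mathbb E[GYG]=Y^\top+(\operatorname{tr}Y)I$. Together with $V^2=0$ and $\operatorname{tr}V=0$, this shows that the cross term vanishes. So $g(sV)=as^2+bs^4$ with $a\ge0$ and $b>0$, and $\langle\nabla g(V),V\rangle>0$.

By (4),

$$\langle\nabla_B\Phi,B\rangle=4f(B)+\epsilon^2\langle\nabla g(B),B\rangle+O(\epsilon^3).$$

Consider the compact shell $\eta\le\|B\|_F\le R$. Near the zeros of $f$ in the shell, $\langle\nabla g,B\rangle$ is bounded below by a positive constant. On the rest of the shell, $f$ is. So $\langle\nabla_B\Phi,B\rangle\ge c'/n$ on the shell for large $n$. Thus $\|B_n\|_F^2$ decreases at rate at least $2c'/n$ until it reaches $\eta^2$. ∎

**Proof of Theorem 4.4.** The lower bound in part 1 is Lemma 4.3, since $m\ge2$. At $B=0$ only $T_L$ is nonzero, so (3) gives $\mathcal L_n(I)=O(n^{-L})$.

For part 2, the matrix $N+N^\top$ is nonzero and traceless, so some unit vector $v$ has $v^\top Nv<0$. The matrix $\Sigma^{out}=\zeta I+(2-2\zeta)vv^\top$ satisfies (1). At $\zeta=0$ and $A=I-N$, the matrix $I-\Sigma^{out}A$ has the eigenvalue $-1+2v^\top Nv<-1$. By continuity, its spectral radius $\rho$ exceeds one for a small fixed $\zeta>0$ and all $A$ near $I-N$. After $\ell$ loops, the mean squared error over $w^*$ and $x_q$ is $\|(I-\Sigma^{out}A)^\ell\|_F^2\ge\rho^{2\ell}$. ∎
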